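# Adjustable Regret for All Levels of Conservatism at Once in Repeated One-way Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjustable regret criterion requires a level of conservatism $\beta$ to be fixed in advance. This paper asks what it costs not to fix it. One-way trading with $T\ge2$ periods and prices in $[m,M]$ is repeated for $N$ seasons, with arbitrary and fully observed prices. The excess of a policy is the most by which its regret guarantee for total revenue exceeds the optimal guarantee, over all $\beta\ge0$. For fixed $T$ and known $N$, the least possible excess is
$$(M-m)\left[\frac{2T-1}{12T}\,\ln\frac{N}{\ln N}+O(1)\right].$$
Not knowing $N$ costs a further $(M-m)\log^*N$ up to a bounded term, where $\log^*$ is the iterated logarithm. One policy pays no more than this at any $N$, and every policy pays this much at infinitely many $N$. The exact coefficient of $\ln N$ is also found when $\beta$ is confined to an interval $[0,B]$.

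**Keywords:** robust optimization; adjustable regret; decision criteria; one-way trading; approachability; unknown horizon

## 1 Introduction

A decision maker without a probability model must choose a criterion before choosing a policy. The adjustable regret criterion of [Lan21] places the classical choices on one scale, by minimizing the worst case of $\beta r^*-r$, where $r$ is the reward and $r^*$ is the best reward in hindsight. It gives maximin at $\beta=0$, minimax regret at $\beta=1$, and the competitive ratio at a value in between. For one-way trading, [Lan21] finds the optimal guarantee for every $\beta$, extending [EYFKT01] and [WWLZ16].

The choice of $\beta$ is left open there, and a heuristic based on expert forecasts is later given in [Lan25]. But a trader usually sells one harvest or one shipment after another, and can adapt between them. It is then natural to ask whether $\beta$ has to be chosen at all. How close can one policy come to the optimal guarantee for every $\beta$ simultaneously?

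The related literature falls into three groups: (i) decisions that serve several criteria, (ii) one-way trading and optimal stopping, and (iii) repeated games.

In group (i), [ABB24] seeks one pricing mechanism that does well under maximin revenue, minimax regret and maximin ratio. For a class of online allocation problems, [BDK26] proves that water-filling is exactly optimal for all values of the same regret parameter. One-way trading has no such policy, as Proposition 3.2 shows.

In group (ii), the threat-based policies of [EYFKT01] sell just enough to secure a target revenue, and [ADEL24] extends them to targets given by a performance profile. This idea is used in Lemma 3.4. The convex conjugate of the optimal guarantee in [Lan21] is the boundary of the prophet region of Hill and Kertz [HK83] for bounded dependent sequences, and the geometric martingales used below come from that theory. Repeated stopping is studied in [HKS25], with rounds drawn from a fixed unknown distribution.

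In group (iii), Blackwell's approachability theorem [Bla56] already implies an excess of $O(\sqrt N)$ on a bounded range of $\beta$, because each $\beta$ defines a half-plane that can be enforced in a single season. Curvature is known to improve such rates to logarithmic ones [HLGS17], and lower bounds through the gap in Jensen's inequality are developed in [AABR09]. A value of the form $\ln N-\ln\ln N$ was found for square loss in [TW00], whose shrinkage is the model for the fictitious seasons used here. Gaps between known and unknown horizons appear in [LS14] and [HLPR20]. These results do not give the value of the present game. Each of its rounds is itself a multistage problem, and its leading coefficient is determined at $\beta\to\infty$, where the relevant curvature degenerates.

This paper makes three contributions, all for a fixed number $T\ge2$ of periods per season. First, the least excess over all $\beta\ge0$ is determined up to a bounded term (Theorem 4.1). Second, the price of not knowing $N$ is shown to be an iterated logarithm with coefficient exactly $M-m$ (Theorem 4.2). Third, the leading coefficient is found for every range $0\le\beta\le B$, including the range from maximin to minimax regret (Theorem 4.3). The policies use curved benchmarks, a possibility raised at the end of [Lan21].

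Section 2 formulates the problem, section 3 develops the properties of one season, section 4 proves the three theorems, and section 5 concludes.

## 2 Formulation

In each season one divisible unit is sold over $T\ge2$ periods. A price in $[m,M]$ is revealed in each period before the trader decides how much to sell, and any remainder is sold in the last period. All prices are observed, even after the stock runs out. The best reward in hindsight is the peak price of the season.

One result is taken from [Lan21, Theorem 4.1 and Corollary 4.2]. For each $\beta>0$ there is a one-season policy whose regret $\beta r^*-r$ never exceeds
$$D(\beta)=\beta(M-m)\max\Big(0,\,1-\frac1{\beta T}\Big)^{T}-(1-\beta)m .$$
The same holds trivially with $D(0)=-m$.

Over $N$ seasons a scenario $\omega$ is any sequence of $NT$ prices, and a policy $\pi$ may use the whole past. Let $r^\pi(\omega)$ be the total revenue and $r^*(\omega)$ the sum of the peaks. For a given $\beta$ the optimal guarantee is $ND(\beta)$, by Proposition 3.2. The *excess* of $\pi$ and its least value are
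$$X_N(\pi)=\sup_{\beta\ge0}\Big[\sup_\omega\big(\beta r^*(\omega)-r^\pi(\omega)\big)-ND(\beta)\Big],\qquad \Gamma_N=\inf_\pi X_N(\pi).$$
Write $X_N^B$ and $\Gamma_N^B$ when $\beta$ is restricted to $[0,B]$. Policies are deterministic. This loses nothing in expected revenue, since a random policy can be replaced by its expected sales.

Replacing each price $p$ by $(p-m)/(M-m)$ divides every excess by $M-m$, so all proofs take $m=0$ and $M=1$. The *loss* $\ell$ of a season is one minus its revenue, and its *deficit* $d$ is one minus its peak. With $I(\beta)=1-\beta+D(\beta)$, the policy of [Lan21] guarantees
$$\ell\le\beta d+I(\beta). \tag{1}$$

Let $L_n$ and $Z_n$ be the total loss and total deficit after $n$ seasons, and put $z_n=Z_n/n$. Define
$$\psi(z)=\inf_{\beta\ge0}\{\beta z+I(\beta)\},\qquad \Phi_n=L_n-n\psi(z_n).$$
Exchanging the two suprema gives
$$X_N(\pi)=\sup_\omega\Phi_N. \tag{2}$$
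For $X_N^B$ the same holds with $\psi$ replaced by $\psi_B$, the infimum over $[0,B]$.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $T$.

## 3 Properties

The function $\psi$ is increasing and concave on $[0,1]$, with $\psi(0)=0$. It has an explicit parametrization. For $\theta\in(0,1]$ put $\rho=1-\theta$ and $\beta=1/(T\theta)$. This $\beta$ attains the infimum at $z=1-D'(\beta)$, and differentiation gives
$$\begin{aligned}
z&=1-\rho^{T-1}\big(1+(T-1)\theta\big), & \psi(z)&=1-\rho^{T-1},\\
\psi'(z)&=\beta, & \kappa(z):=-\psi''(z)&=\frac1{T^2(T-1)\theta^3\rho^{T-2}},
\end{aligned}\tag{3}$$
the last for $\theta<1$. Each $z\in(0,1]$ corresponds to exactly one $\theta=\theta(z)$.

Since $z$ is the probability of at least two successes in $T$ trials with success probability $\theta$,
$$\theta^2\le z\le T^2\theta^2,\qquad \theta\le\psi(z)\le T\theta,\qquad \rho^{T-1}\le1-z\le T\rho^{T-1}. \tag{4}$$
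Consequently
$$\psi'(z)\asymp z^{-1/2},\qquad \kappa(z)\asymp z^{-3/2}(1-z)^{-(T-2)/(T-1)}. \tag{5}$$
As $dz/d\theta=T(T-1)\theta\rho^{T-2}$, for any $\bar z<1$ there is also
$$|(\ln\psi')'(z)|+|(\ln\kappa)'(z)|=O(1/z)\quad\text{on }(0,\bar z], \tag{6}$$
with a constant depending on $\bar z$. Finally, $D'$ is Lipschitz on $[0,\infty)$: it is continuous, it vanishes for $\beta\le1/T$, and $D''=1/\kappa$ is bounded for $\beta>1/T$.

### 3.1 Price Ladders

A *ladder* $0<p_1\le\dots\le p_T=1$ defines a random season. The first price is $p_1$. From $p_i$ the price moves to $p_{i+1}$ with probability $p_i/p_{i+1}$, and otherwise falls to zero and stays there. The price is a martingale, so every policy has $\mathbb E\ell=1-p_1$. Rung $i$ is reached with probability $p_1/p_i$, so the peak $P$ satisfies, for any function $g$,
$$\mathbb Eg(P)=g(p_1)+p_1\sum_{i=2}^T\frac{g(p_i)-g(p_{i-1})}{p_i}. \tag{7}$$

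The *geometric ladder* with parameter $\theta\in(0,1)$ has $p_i=\rho^{T-i}$. Define
$$h(\theta)=\frac1{2T^2(T-1)}\sum_{j=1}^{T-1}j^2(1-\theta)^j,\qquad c=h(0)=\frac{2T-1}{12T}.$$
The function $h$ is decreasing, and
$$c(1-T\theta)\le h(\theta)\le c(1-\theta). \tag{8}$$

**Lemma 3.1** (Geometric Ladder). *Under the geometric ladder with parameter $\theta=\theta(z)$,*
$$\mathbb Ed=z,\qquad\mathbb E\ell=\psi(z),\qquad\tfrac12\kappa(z)\operatorname{Var}d=h(\theta).$$

*Proof.* By (7), $\mathbb EP=\rho^{T-1}(1+(T-1)\theta)$ and $\mathbb EP^2=\rho^{T-1}(1+\rho-\rho^T)$. The first two claims follow from (3). Moreover $\operatorname{Var}d=\rho^{T-1}Q_T$, where
$$Q_j=1+\rho-\rho^j-\rho^{j-1}\big(1+(j-1)\theta\big)^2 .$$
Expansion gives $Q_1=0$ and $Q_{j+1}-Q_j=j^2\theta^3\rho^{j-1}$. Sum over $j<T$ and multiply by $\kappa(z)\rho^{T-1}/2$. □

**Proposition 3.2** (Fixed Policies). *For each $\beta$ the optimal $N$-season guarantee is $ND(\beta)$. Furthermore $\Gamma_1>0$, and a policy that applies the same one-season rule in every season has excess at least $N\Gamma_1$.*

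*Proof.* Using (1) in every season guarantees $ND(\beta)$. For $\beta>1/T$, independent geometric ladders with $\theta=1/(\beta T)$ give every policy the expected regret $ND(\beta)$. For $\beta\le1/T$, zero prices give the regret $0=ND(\beta)$.

Under a geometric ladder $\mathbb E\Phi_1=\psi(\mathbb Ed)-\mathbb E\psi(d)$, which is positive by strict concavity and does not depend on the policy. Thus $\Gamma_1>0$. Repeating one price path against a fixed rule gives $\Phi_N=N\Phi_1$. □

The lower bounds use the *tracking market*: after $n$ seasons with $0<z_n<1$, the next season is the geometric ladder with parameter $\theta(z_n)$. This keeps $z_n$ in $(0,1)$. Put $a_n=\sqrt{nZ_n}=n\sqrt{z_n}$.

**Lemma 3.3** (Tracking Market). *The following hold for every policy in the tracking market.*

*(i) The sequence $z_n$ is a martingale, and $\Delta_n:=\mathbb E[\Phi_{n+1}-\Phi_n\mid\text{past}]\ge0$. If $z_n\le\bar z<1$, then*
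$$\Delta_n\ge\frac{h(\theta(z_n))-C/a_n}{n+1},$$
*where $C$ depends on $T$ and $\bar z$.*

*(ii) Suppose the market starts after season $n_0\ge2$, from a history with $1\le n_0Z_{n_0}\le3$. For $n_0\le N\le e^{n_0}$,*
$$\mathbb E\Phi_N\ge L_{n_0}+c\ln(N/n_0)-C.$$

*Proof.* (i) There is $z_{n+1}=z_n+(d-z_n)/(n+1)$. By Lemma 3.1, $z_n$ is a martingale and
$$\Delta_n=(n+1)\big(\psi(z_n)-\mathbb E\psi(z_{n+1})\big)\ge0 .$$
Both $d$ and $z_n$ lie in $[0,T\theta(z_n)]$, so $|z_{n+1}-z_n|=O(z_n/a_n)$. If $a_n$ exceeds a large constant, (6) shows that $\kappa=\kappa(z_n)(1+O(1/a_n))$ between $z_n$ and $z_{n+1}$. Taylor's formula and Lemma 3.1 then give the bound. For smaller $a_n$ the bound is negative once $C$ is large.

(ii) Take $\bar z=1/2$. By (4) and (8),
$$\Delta_n\ge\frac{c-C\sqrt{z_n}-C/a_n}{n+1}.$$
For $C\ge1$ this also holds when $z_n>1/2$, since the right side is then negative. Now sum over $n_0\le n<N$.

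By Jensen's inequality, $\mathbb E\sqrt{z_n}\le\sqrt{z_{n_0}}\le2/n_0$. As $\ln N\le n_0$, these terms contribute $O(1)$. Since $Z_n$ never decreases, $a_n\ge\sqrt{n/n_0}$, so the terms with $1/a_n$ also contribute $O(1)$. Finally $n_0\psi(z_{n_0})\le Ta_{n_0}\le2T$. □

### 3.2 Curved Benchmarks

The upper bounds replace the straight line in (1) by a concave function $A(d)$. The next lemma applies the threat-based method of [EYFKT01] to such a function.

**Lemma 3.4** (Critical Ladder). *Let $A$ be concave, strictly increasing and continuously differentiable on $[0,1]$. Put $g(p)=1-A(1-p)$, and suppose $g(p_0)=0$ for some $p_0\in(0,1)$. There is a ladder with $p_0<p_1<\dots<p_T=1$ such that*
$$\frac{g(p_i)-g(p_{i-1})}{p_i}=g'(p_i)\Big(1-\frac{p_i}{p_{i+1}}\Big),\qquad 1\le i<T, \tag{9}$$
*and with the following property. If $\mathbb EA(d)\ge1-p_1$ under this ladder, then some one-season policy guarantees $\ell\le A(d)$ on every price path.*

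*Proof.* Maximize
$$S=\sum_{i=1}^T\frac{g(p_i)-g(p_{i-1})}{p_i}\quad\text{over}\quad p_0\le p_1\le\dots\le p_T\le1 .$$
The last term is a chord slope of the increasing convex function $g$, multiplied by $1-p_{T-1}/p_T$. It is therefore nondecreasing in $p_T$, and some maximizer has $p_T=1$.

A repeated point contributes nothing to $S$. Inserting a new point $q\in(p_{i-1},p_i)$ adds $(g(q)-g(p_{i-1}))(1/q-1/p_i)>0$. Hence the points of this maximizer are distinct, and (9) is its first-order condition. By (7), $\mathbb Eg(P)=p_1S$, so the hypothesis says that $\max S\le1$.

Whenever the current price $p$ has $g(p)$ above the revenue collected in the season, sell just enough to raise that revenue to $g(p)$. These sales occur at no more than $T$ increasing prices above $p_0$. Their total is thus a value of $S$, and the stock suffices. The final revenue is at least $g(P)$, which means $\ell\le A(d)$. □

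For constants $\gamma>\lambda\ge0$ and $\mu\ge0$, define a potential on states $0<Z\le k$ by
$$V(k,Z)=k\psi(z)+(\gamma-\lambda\sqrt z)\ln k+\mu\ln z,\qquad z=Z/k. \tag{10}$$

**Lemma 3.5** (One-season Step). *There is $K\ge2$, depending only on $T,\gamma,\lambda,\mu$, with the following property. If $a=\sqrt{kZ}\ge K$ and $\gamma-\lambda\sqrt z\ge h(\theta(z))$, then some one-season policy guarantees*
$$\ell\le A(d):=V(k+1,Z+d)-V(k,Z)+k^{-1}a^{-1/4}.$$

*Proof.* Constants here may also depend on $\gamma,\lambda,\mu$. Let $\theta,\rho,\beta$ correspond to $z$ as in (3). Put $\eta=a^{-3/4}$ and
$$y=\frac{Z+d}{k+1}=z+\frac{d-z}{k+1}.$$
Then $y\ge z/2$ and $1-y\ge(1-z)/2$. As $k\ge a=k\sqrt z$, both $1/a$ and $\ln(k+1)/k$ are $O(\eta)$. Direct calculation gives
$$A(z)=\psi(z)+(\gamma-\lambda\sqrt z)\ln(1+1/k)+k^{-1}a^{-1/4}, \tag{11}$$
$$A'(d)=\psi'(y)+\frac1{k+1}\Big(\frac\mu y-\frac{\lambda\ln(k+1)}{2\sqrt y}\Big). \tag{12}$$
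Differentiate once more and use (5). Uniformly over $d\in[0,1]$ with $y<1$,
$$A'(d)=\psi'(y)\big(1+O(\eta)\big),\qquad A''(d)=-\frac{\kappa(y)}k\big(1+O(\eta)\big). \tag{13}$$
For large $K$, therefore, $A$ is strictly increasing and concave. Consider two cases, separated by a constant $\rho_0\in(0,1/4]$ that is chosen before $K$.

*Case (i): $\rho\le\rho_0$.* Here $y\ge1/4$, and a straight benchmark suffices. Let $b=A(1)-A(0)>0$. By (12), $b=\psi'(\xi)+O(\ln k/k)$ for some $\xi$ with $|\xi-z|\le1/k$.

Integrating the bound for $\kappa$ in (5) gives
$$|b-\beta|=O\big(k^{-1/(T-1)}+\ln k/k\big).$$
Since $D'(\psi'(\xi))=1-\xi$ and $D'$ is Lipschitz, $|D'(b)-D'(\beta)|=O(\ln k/k)$. By convexity of $D$,
$$\begin{aligned}
bz+I(b)-\psi(z)&=D(b)-D(\beta)-D'(\beta)(b-\beta)\\
&\le|b-\beta|\,|D'(b)-D'(\beta)|=o(1/k),
\end{aligned}$$
uniformly as $k\to\infty$.

Next, concavity together with (13), (5) and (4) gives
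$$A(z)-\big(A(0)+bz\big)\le(1-z)\big(A'(0)-A'(1)\big)\le\frac{C(1-z)^{1/(T-1)}}k\le\frac{C'\rho_0}k,$$
where $C'$ does not depend on $\rho_0$. (The left side is zero if $z=1$.)

By (11), $A(z)-\psi(z)\ge(\gamma-\lambda)/(2k)$. Choose $\rho_0$ with $C'\rho_0\le(\gamma-\lambda)/4$, and then $K$ large. The three estimates combine to give $A(0)\ge I(b)$. Thus $A(d)\ge A(0)+bd\ge bd+I(b)$ on $[0,1]$, and the policy in (1) with parameter $b$ works.

*Case (ii): $\rho>\rho_0$.* Constants may now depend on $\rho_0$. The interval $J=[0,\min(1,2T\theta)]$ contains $z$. For $d\in J$ there is $|y-z|=O(z/a)$, and $y$ is bounded away from 1. By (6) and (13),
$$A'(d)=\beta\big(1+O(\eta)\big),\qquad A''(d)=-\frac{\kappa(z)}k\big(1+O(\eta)\big)\qquad\text{on }J. \tag{14}$$

With (11), this gives $A(d)=\beta d+I(\beta)+O(\eta)$ on $J$. The line $\beta d+I(\beta)$ has slope $1/(T\theta)$ and equals 1 at $d=1-\rho^T$. For large $K$, it follows that $A(1-p_0)=1$ for some
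$$p_0=\rho^T+O(\eta\theta),$$
with $1-p_0$ in the interior of $J$.

Take the ladder of Lemma 3.4, and put $\theta_i=1-p_i/p_{i+1}$ for $0\le i<T$. By the mean value theorem, (9) and (14) give $\theta_{i-1}=\theta_i(1+O(\eta))$. Also $\theta_i\le1-p_0=O(\theta)$ and $\prod_i(1-\theta_i)=p_0$. Hence
$$\theta_i=\theta+O(\eta\theta)\quad\text{for all }i.$$

For $1\le i<T$, the peak is $p_i$ with probability $\theta_i\prod_{1\le j<i}(1-\theta_j)$, and the deficit is then $1-\prod_{i\le j<T}(1-\theta_j)$. Both numbers are $O(\theta)$, and both are within $O(\eta\theta)$ of their values for the geometric ladder. At the top rung the deficit is zero. So Lemma 3.1 yields
$$\mathbb Ed=z+O(\eta\theta^2),\qquad\tfrac12\kappa(z)\,\mathbb E(d-z)^2=h(\theta)+O(\eta),$$
where $\kappa(z)\theta^3=O(1)$ has been used.

All these deficits lie in $J$. Taylor's formula with (14) gives
$$\mathbb EA(d)\ge A(z)+\beta(\mathbb Ed-z)-\frac{h(\theta)}k-O\Big(\eta^2\theta+\frac\eta k\Big).$$
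Since $\theta\le\sqrt z=a/k$, the error is $O(k^{-1}a^{-1/2})$. By (11) and the hypothesis,
$$A(z)\ge\psi(z)+h(\theta)/k-O(k^{-2})+k^{-1}a^{-1/4}.$$
For large $K$ the last term absorbs both errors. Therefore
$$\mathbb EA(d)\ge\psi(z)+\beta(\mathbb Ed-z)=\beta\,\mathbb Ed+I(\beta)\ge1-p_1,$$
where the final step is the expectation of (1) under the ladder. Lemma 3.4 completes the proof. □

Suppose Lemma 3.5 is applied in consecutive seasons from $k=k_1$ on, with $Z$ nondecreasing. Then $a\ge\sqrt{k/k_1}$ throughout, and the error terms add up to at most
$$\sum_{k\ge k_1}k^{-1}(k_1/k)^{1/8}\le9. \tag{15}$$

## 4 Repeated One-way Trading

The policies for the full range of $\beta$ have two phases. The second phase applies Lemma 3.5 with
$$\gamma=c,\qquad\lambda=c/(2T).$$
Its condition on $h$ then always holds, because $c-\lambda\sqrt z\ge c(1-\theta/2)\ge h(\theta)$ by (4) and (8). Also $\lambda\sqrt z\ln k\le k\psi(z)$ by (4), so
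$$V(k,Z)\ge c\ln k+\mu\ln z. \tag{16}$$

The first phase lasts while $kZ<K^2$. It uses *threshold rules*: sell everything at the first price of at least $1-\delta$, or else in the last period. If $d\le\delta$, the loss is at most $\delta$. Otherwise the season is called a *miss*. A miss has $\ell\le1$ and raises $Z$ by more than $\delta$.

### 4.1 Known Number of Seasons

**Theorem 4.1** (Price of Not Choosing). *For fixed $T\ge2$ and all $N\ge3$,*
$$\Gamma_N=(M-m)\left[\frac{2T-1}{12T}\ln\frac N{\ln N}+O(1)\right].$$

*Proof.* For the lower bound let $n_0=\lceil\ln N\rceil$. Hold the price at $1-n_0^{-2}$ for $n_0$ seasons, so that $n_0Z_{n_0}=1$, and then run the tracking market. Lemma 3.3(ii) and (2) give the bound.

For the upper bound take $\mu=0$. Start with $k_0=1+\lfloor(\lambda/T)\ln N\rfloor$ fictitious seasons of zero deficit, so that the state after $n$ real seasons is $(k,Z)=(n+k_0,Z_n)$.

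In the first phase use the threshold $\delta=c/(k+1)$. After $j$ misses there is $kZ\ge jc$, so at most $K^2/c+1$ misses occur. If the phase ends at $k=k_1$, its total loss is at most $c\ln(k_1/k_0)+O(1)$. This proves the bound if the phase lasts through season $N$.

Otherwise apply Lemma 3.5 in all remaining seasons. With $k=N+k_0$ and $z=Z_N/k$, (15) and (16) give
$$L_N\le k\psi(z)-\lambda\sqrt z\ln k+c\ln(k/k_0)+O(1).$$
Since $\psi$ is increasing and $\psi(z)\le\min(1,T\sqrt z)$,
$$k\psi(z)\le N\psi(z_N)+k_0\psi(z)\le N\psi(z_N)+1+\lambda\sqrt z\ln N.$$
Hence $\Phi_N\le c\ln(k/k_0)+O(1)=c\ln(N/\ln N)+O(1)$. □

### 4.2 Unknown Number of Seasons

A *horizon-free* policy is defined on an unending sequence of seasons, and $X_N(\pi)$ evaluates the first $N$ of them. Let $\log^*x$ be the number of times $\ln$ must be applied to $x$ to reach a value of at most 1.

**Theorem 4.2** (Price of an Unknown Horizon). *For fixed $T\ge2$ there is a constant $C$ such that*

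*(i) some horizon-free policy has $X_N(\pi)\le\Gamma_N+(M-m)(\log^*N+C)$ for all $N\ge3$;*

*(ii) every horizon-free policy has $X_N(\pi)\ge\Gamma_N+(M-m)(\log^*N-C)$ for infinitely many $N$.*

*Proof.* By Theorem 4.1, $\Gamma_N$ may be replaced by $c\ln(N/\ln N)$.

(i) Take $\mu=c/2$ and the state $(k,Z)=(n,Z_n)$. Play the first season arbitrarily. While $nZ_n<K^2$, use in season $n+1$ the threshold
$$\delta_n=\frac1{n(1+\ln w_n)^2},\qquad w_n=\min\Big\{n,\frac{K^2}{nZ_n}\Big\}\ge1,$$
where $K^2/0=\infty$.

Fix $N$, and let $n'<N$ be the last index at which a threshold is used. For $n\le n'$ there is $w_n\ge\min(n,n'/n)$, and so
$$\sum_{n\le n'}\delta_n\le\sum_{n\le n'}\frac1{n(1+\ln n)^2}+\sum_{n\le n'}\frac1{n(1+\ln(n'/n))^2}=O(1).$$
Both sums are bounded by grouping the terms into dyadic blocks.

It remains to count the misses. A miss in season $n+1$ contributes at least $(1+\ln w_n)^{-2}$ to $iZ_i$ for every $i>n$. Thus all later $w_i$ are at most $f(w_n)$, where $f(w)=K^2(1+\ln w)^2$. Choose a constant $W>1$ such that
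$$f(w)\le(\ln w^{1/3})^3\quad\text{for all }w\ge W.$$
In particular $f(W)<W$, so the misses with $w_n\ge W$ precede all the others. Along these misses, $w_n^{1/3}$ starts at no more than $N$, stays above 1, and is each time at most the logarithm of its previous value. There are therefore at most $\log^*N$ of them.

Each other miss contributes at least $(1+\ln W)^{-2}$ to all later $iZ_i$, so there are $O(1)$ of those. The first phase thus loses at most $\log^*N+O(1)$. This proves the bound if that phase lasts through season $N$.

At the start of the second phase, (16) gives $V\ge c\ln\sqrt{kZ}\ge0$. By Lemma 3.5 and (15),
$$\Phi_N\le\log^*N+O(1)+c\ln N+\big(c\ln\sqrt{z_N}-\lambda\sqrt{z_N}\ln N\big).$$
Maximizing over $\sqrt{z_N}$ bounds the bracket by $c\ln\big(c/(\lambda\ln N)\big)=-c\ln\ln N+O(1)$.

(ii) Fix $j\ge1$. The following random market forces an expected loss of about $j$ while leaving the total deficit negligible. Put
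$$U_0=2,\qquad U_i=U_{i-1}2^{U_{i-1}^3}.$$
Begin with $j$ seasons at the constant price 1, and then run stages $i=j,j-1,\dots,1$.

In stage $i$, after $n$ seasons in total, use the ladder $(1-\delta,1,\dots,1)$ with $\delta=1/(nU_{i-1}^2)$. With probability $\delta$ the price crashes to zero and $d=\delta$. Otherwise $d=0$. The stage ends at its first crash, or when the number of completed seasons has grown by the factor $U_i/U_{i-1}$ since the stage began.

The probability that stage $i$ has no crash is at most
$$\exp\big(-U_{i-1}^{-2}\ln(U_i/U_{i-1})\big)=2^{-U_{i-1}},$$
and these bounds sum to less than 1. In each season the conditional expected loss is $\delta$, which is also the probability of a crash. If $\tau\le jU_j$ denotes the season in which stage 1 ends, then $\mathbb EL_\tau$ equals the expected number of crashes. Hence
$$\mathbb EL_\tau\ge j-1 .$$

If stage $i$ has a crash in season $n+1$, the remaining stages give $\tau\le(n+1)U_{i-1}/2\le nU_{i-1}$. That crash contributes at most $1/U_{i-1}$ to $\tau Z_\tau$. Therefore $\tau Z_\tau\le\sum_i1/U_{i-1}\le1$.

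Let $n_0=\tau+1$, and give season $n_0$ the constant price $1-1/n_0$. Then $1\le n_0Z_{n_0}\le3$. Run the tracking market up to the random horizon $N=\lfloor e^{n_0}\rfloor$. Conditioning on the first $n_0$ seasons and applying Lemma 3.3(ii),
$$\mathbb E\Big[\Phi_N-c\ln\frac N{\ln N}\Big]\ge j-O(1).$$

Since $U_i\le\exp(U_{i-1}^4)$, there is $5U_i^4\le\exp(5U_{i-1}^4)$. Also $n_0\le5U_j^4$. It follows that $\log^*N\le j+O(1)$ in every realization.

The market has finitely many realizations. One of them therefore has $N\ge j$ and
$$\Phi_N\ge c\ln(N/\ln N)+\log^*N-O(1),$$
with a constant independent of $j$ and $\pi$. As $j$ is arbitrary, (2) proves the claim. □

### 4.3 Bounded Range of Conservatism

If $B\le1/T$, the policy in (1) for $\beta=1/T$ is optimal on all of $[0,B]$, so $\Gamma_N^B=0$. Beyond this point the excess is logarithmic.

**Theorem 4.3** (Bounded Range). *For fixed $T\ge2$ and fixed $B>1/T$, as $N\to\infty$,*
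$$\Gamma_N^B=(M-m)\left[h\Big(\frac1{BT}\Big)\ln N+O(\ln\ln N)\right].$$
*A horizon-free policy attains the upper bound with $O(1)$ in place of $O(\ln\ln N)$. The constants depend on $T$ and $B$.*

*Proof.* Let $z_B\in(0,1)$ correspond to $\theta=1/(BT)$, and put $\gamma=h(1/(BT))>0$. The function $\psi_B$ is $B$-Lipschitz, equals $\psi$ on $[z_B,1]$, and satisfies $0\le\psi\le\psi_B\le1$.

For the upper bound use (10) with this $\gamma$ and $\lambda=\mu=0$. Play arbitrarily for $n_1=\lceil K/\sqrt{z_B}\rceil$ seasons. From then on keep a padded deficit
$$Y_{n_1}=\max(Z_{n_1},n_1z_B),\qquad Y_{n+1}=\max\big(Y_n+d,\,(n+1)z_B\big).$$
Since $Y_n/n\ge z_B$ and $h$ is decreasing, Lemma 3.5 applies at $(n,Y_n)$.

Let $u_n=Y_{n+1}-Y_n-d\ge0$. As $\psi'\ge B$ on $(0,z_B]$,
$$V(n+1,Y_n+d)\le V(n+1,Y_{n+1})-Bu_n.$$
Summing and using (15),
$$L_N\le N\psi_B(Y_N/N)+\gamma\ln N-B\sum_nu_n+O(1).$$
Also $0\le Y_N-Z_N\le n_1+\sum_nu_n$. The Lipschitz bound now gives $L_N\le N\psi_B(z_N)+\gamma\ln N+O(1)$.

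For the lower bound put $\varepsilon=1/\ln N$, $z^*=z_B+\varepsilon$ and $n_0=\lceil4\ln^3N\rceil$, with $N$ large. Use independent geometric ladders with parameter $\theta(z^*)$ for $n_0$ seasons, followed by the tracking market. Jensen's inequality gives $\mathbb E\Phi_{n_0}\ge0$.

For $n\ge n_0$, the difference $z_n-z^*$ is a sum of martingale differences, the $i$th of which is bounded by $1/\max(i,n_0)$. The squares of these bounds sum to at most $2/n_0$. By Azuma's inequality,
$$\Pr\big(|z_n-z^*|>\varepsilon\big)\le2e^{-\varepsilon^2n_0/4}\le2/N.$$
Outside this event, Lemma 3.3(i) gives $\Delta_n\ge(\gamma-O(\varepsilon+1/n))/(n+1)$. On the event, $\Delta_n\ge0$. Hence
$$\mathbb E\Phi_N\ge\gamma\ln(N/n_0)-O(1)=\gamma\ln N-O(\ln\ln N).$$
Finally $z_N\ge z_B$ with probability at least $1-2/N$, so replacing $\psi$ by $\psi_B$ lowers $\mathbb E\Phi_N$ by at most 2. □

The range $B=1$ contains maximin, minimax regret and, when $m>0$, the competitive ratio. Its coefficient $h(1/T)$ equals $1/16$ for $T=2$. As $T\to\infty$, the coefficient tends to $\frac12\int_0^1s^2e^{-s}\,ds=1-5/(2e)\approx0.080$.

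## 5 Conclusion

In repeated one-way trading with a fixed season length, the level of conservatism need not be chosen. Repeating any one-season rule leaves an excess linear in $N$, but an adaptive policy meets the optimal guarantees for all $\beta$ at once within a logarithmic excess. This excess has been determined up to a bounded term, both for a known and for an unknown number of seasons. In normalized prices, the average revenue of such a policy falls short of the Hill–Kertz curve $1-\psi(1-\bar p)$ by at most $O(\ln N/N)$ on every price sequence, where $\bar p$ is the average peak.

The guarantees concern total revenue and are not promised for individual seasons. The bounded remainders depend on $T$ and have not been optimized. Open questions include their uniformity in $T$, the second-order term for a bounded range of $\beta$, and the excess when prices are no longer observed after the stock is sold.
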